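\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Approximate Nash Theorem\\
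for Linear Mean-Field Games with Discounted Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Saldi's theorem that a stationary
mean-field equilibrium of a discounted linear mean-field game yields an
approximate Nash equilibrium of the $N$-agent game, with an explicit error.
The setting is that of the original theorem: compact state and action spaces,
Lipschitz costs and transitions, strong convexity and gradient regularity in
the action, a condition relating the discount factor to the Lipschitz
constants, and initial states drawn independently from the equilibrium
distribution. We sum the optimality equation of the infinite population problem
along the trajectory of the $N$-agent game. This treats all deviations at once,
so the best response of the finite game is never studied. The error we obtain
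is at most the original one, it holds for every $N\geq2$, and the deviating
agent may use the whole history of states and actions.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the linear mean-field games of Saldi \cite{Sal23}. In such a
game, the cost and the next state of an agent depend on its own state and
action and on the state of a partner, drawn uniformly from the population at
every step. As usual in mean-field game theory \cite{HuMaCa06,LaLi07}, one
solves the infinite population problem and asks how much a single agent can
gain by deviating when its solution is played by $N$ agents. The main theorem
of \cite{Sal23}, Theorem~4.5, bounds this gain by an explicit quantity
$\Theta_1(N,\eps)+\Theta_2(N,\eps)$, even if the deviating agent observes the
states of all agents. Numbering and constants quoted from \cite{Sal23} are
those of the arXiv version of January 2023.

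The proof in \cite{Sal23} transfers the best response of the $N$-agent game to
the infinite population model. For this, the value function of a control
problem on the $N$-fold state space is shown to be symmetric and Lipschitz.
Its minimizer is then written in terms of the empirical distribution, extended
to all distributions, and shown to be Lipschitz. Finally, the laws of the
deviating agent in the two models are compared. The argument takes fifteen
lemmas and two intermediate theorems.

We transfer the value function of the infinite population model to the
$N$-agent game instead. The inequality contained in its optimality equation
holds for every action, however that action was chosen, so no regularity of the
deviation is needed. It then remains only to show that the empirical
distribution stays near equilibrium.

We know of no other proof of this theorem, but there are several related
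results. Weintraub, Benkard and Van Roy \cite{WeBeRo08,WeBeRo10} treat
deviations that observe the population in an industry model where firms
interact through their profits. Saldi, Ba\c{s}ar and Raginsky \cite{SaBaRa18}
prove an asymptotic result for deviations based on the local state. For finite
state spaces and local deviations, Yardim, Goldman and He \cite{YaGoHe24} obtain
the rate $N^{-1/2}$ when the population dynamics is non-expansive, and Wang
\cite{Wan26} gives bounds for robust games under a hypothesis on the one-step
laws. The closest in method is the work of Subramanian, Kumar and Mahajan
\cite{SuKuMa23} on finite-horizon games among teams. They bound the gain from a
deviation through the Lipschitz constants of the infinite population value
functions.

The tools we use are known. The telescoping identity \eqref{identity} is a form
of the performance difference lemma \cite{KaLa02}. Testing the difference of two
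models against the value function of one of them is standard in the
approximation of Markov decision processes (MDPs); see
\cite{Mul97,BoMaNaOu24,ZhSoYu24}. Propagating sampling errors through a
Lipschitz map of measures is the usual method for particle systems
\cite{Del04,Vuc26}, and \cite{Sal23} combines it, as we do, with a finite net
and second moments. The counting in Lemma~\ref{sampling} is an elementary case
of the interaction graph method \cite{GrMe97}. In Lemma~\ref{lipschitz}, the
bound for the value function is classical \cite{Hin05} and the argument for the
policy is that of \cite[Lemma 3.1]{Sal23}. We prove all of these steps here.
Beyond basic analysis and probability, we rely only on
Kantorovich--Rubinstein duality and discounted dynamic programming.

\subsection{Contributions}

\begin{itemize}
\item[1.] Under assumptions (a)--(e) below, which are contained in those of
\cite{Sal23}, Theorem~\ref{main} bounds the gain from any deviation by an
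explicit number $\Theta(N,\eps)$. The proof consists of four short lemmas and
one identity.
\item[2.] Corollary~\ref{original} shows that $\Theta\leq\Theta_1+\Theta_2$.
Thus \cite[Theorem 4.5]{Sal23} follows with its constants unchanged.
\item[3.] Theorem~\ref{main} does not need the conditions (f) and (g) of
\cite{Sal23} on the size of $N$, nor the second inequality in condition (e)
there. It also admits non-stationary, history-dependent deviations.
\end{itemize}

\noindent\textbf{Notation.}
For a compact metric space $\sX$ with metric $d_\sX$, we write $D$ for its
diameter and $\cP(\sX)$ for its Borel probability measures. We put
$\langle\mu,g\rangle:=\int g\,d\mu$. The empirical distribution of
$\bx\in\sX^N$ is $\e[\bx]:=\frac1N\sum_{i=1}^N\delta_{x_i}$. The Euclidean norm
is $\|\cdot\|$. Throughout, $N\geq2$ and $\eps>0$ are arbitrary and fixed.

\section{Preliminary Definitions and Results}

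By Kantorovich--Rubinstein duality \cite{Vil09}, the Wasserstein distance of
order 1 on $\cP(\sX)$ is
\[
W_1(\mu,\nu)=\sup\{\langle\mu-\nu,f\rangle:\ f\text{ is $1$-Lipschitz}\}.
\]
In particular, $W_1\leq D$. Fix $y_*\in\sX$ and let
\[
\cF:=\{g:\sX\to[0,D]:\ g\text{ is $1$-Lipschitz},\ g(y_*)=0\}.
\]
This is the class used in \cite{Sal23}; allowing a larger upper bound than $D$,
as is done there, adds no functions. Let $n=\mathbb{N}(\eps,\cF)$ be the least
size of a set $\{g_1,\dots,g_n\}\subset\cF$ such that every $g\in\cF$ is at
uniform distance less than $\eps$ from some $g_k$. It is finite by the
Arzel\`a--Ascoli theorem. Fix such a set and define
\[
\kappa_2:=D\,\mathbb{N}(\eps,\cF),\qquad \eta:=4\eps+2\kappa_2\sqrt{2/N}.
\]

\begin{lemma}\label{net}
$W_1(\mu,\nu)\leq4\eps+\sum_{k=1}^n|\langle\mu-\nu,g_k\rangle|$ for all
$\mu,\nu\in\cP(\sX)$.
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz. We may assume $f(y_*)=0$. Its positive and negative
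parts then belong to $\cF$, so $f$ is uniformly within $2\eps$ of some
$g_k-g_l$. Hence
$\langle\mu-\nu,f\rangle\leq4\eps+\langle\mu-\nu,g_k-g_l\rangle$. The last term
vanishes if $k=l$, and otherwise it is bounded by two distinct terms of the sum.
\end{proof}

The next lemma describes one round of random pairing among independent agents,
one of whom may behave arbitrarily. For a transition probability
$q:\sX\times\sX\to\cP(\sX)$, put
\[
\Phi_q(\nu):=\int_{\sX\times\sX}q(\,\cdot\,|x,z)\,\nu(dx)\,\nu(dz).
\]

\begin{lemma}\label{sampling}
Let $x_1,\dots,x_N$, $\sigma(1),\dots,\sigma(N)$ be independent, where $x_i$ has
law $m^i\in\cP(\sX)$ and $\sigma(i)$ is uniform on $\{1,\dots,N\}$. Let $\by$ be
a random element of $\sX^N$ such that, given $(\bx,\sigma)$, the variables
$y_2,\dots,y_N$ are independent with $y_i\sim q(\,\cdot\,|x_i,x_{\sigma(i)})$.
Then, with $m:=\frac1N\sum_{i=1}^Nm^i$,
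\[
\E\,W_1(\e[\by],\Phi_q(m))\leq\eta .
\]
\end{lemma}

\begin{proof}
Let $g\in\cF$, $b:=\langle\Phi_q(m),g\rangle$ and $f:=g-b$. By Lemma~\ref{net}
and the Cauchy--Schwarz inequality, it suffices to show that
$\E[\langle\e[\by],f\rangle^2]\leq8D^2/N$.

Let $U,U'$ be uniform on $\{1,\dots,N\}$, independent of each other and of
everything else. Put
$h_{ij}:=\int f(y)\,q(dy|x,z)\,m^i(dx)\,m^j(dz)$. Then
\begin{equation}\label{averages}
\E\big[\langle\e[\by],f\rangle^2\big]=\E\big[f(y_U)f(y_{U'})\big],
\qquad
0=\langle\Phi_q(m),f\rangle^2=\frac1{N^4}\sum_{i,j,k,l}h_{ij}h_{kl}.
\end{equation}
Call $(i,j,k,l)$ \emph{good} if its entries are distinct and $i,k\neq1$. This
excludes eight equalities, so a fraction at most $8/N$ of all quadruples is not
good. The quadruple $(U,\sigma(U),U',\sigma(U'))$ takes each good value
$(i,j,k,l)$ with probability $N^{-4}$. Given this value, $f(y_U)$ and
$f(y_{U'})$ are independent with means $h_{ij}$ and $h_{kl}$.

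Thus the good quadruples contribute equally to the two averages in
\eqref{averages}, and the remaining weight, at most $8/N$, is the same in both.
Every quantity being averaged is a product of two numbers in $[-b,D-b]$. With
$M:=\max\{b,D-b\}$, such products lie in $[-M(D-M),M^2]$, an interval of length
$MD\leq D^2$. Hence the two averages differ by at most $8D^2/N$.
\end{proof}

\section{Linear Mean-field Games}

The game is given by a state space $\sX$, an action space $\sA$, a one-stage
cost $\bar c:\sX\times\sA\times\sX\to[0,\infty)$, a transition probability
$\bar p:\sX\times\sA\times\sX\to\cP(\sX)$, and a discount factor
$\beta\in(0,1)$. At time $t$, agent $i$ is in state $x_i(t)$ and chooses an
action $a_i(t)$. Partners $\sigma_t(1),\dots,\sigma_t(N)$ are drawn uniformly
from $\{1,\dots,N\}$, independently of each other, of the past, and of the
current states and actions. With $z_i(t):=x_{\sigma_t(i)}(t)$, agent $i$ pays
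$\bar c(x_i(t),a_i(t),z_i(t))$. The agents then move, conditionally
independently, according to
\[
x_i(t+1)\sim\bar p(\,\cdot\,|x_i(t),a_i(t),z_i(t)).
\]
So $z_i(t)$ is a sample from the mean-field term $\e_t:=\e[\bx(t)]$. Averaging
over the partner leads to
\[
c(x,a,\nu):=\int_\sX\bar c(x,a,z)\,\nu(dz),\qquad
p(\,\cdot\,|x,a,\nu):=\int_\sX\bar p(\,\cdot\,|x,a,z)\,\nu(dz).
\]

A \emph{policy} is a sequence of stochastic kernels that select the action at
time $t$ given $(\bx(0),\ba(0),\dots,\ba(t-1),\bx(t))$. This includes the class
$\Pi$ of stationary policies $\sX^N\to\cP(\sA)$ used in \cite{Sal23}. When the
initial states are independent with law $\mu$, the cost of agent $i$ under the
joint policy $\bpi$ is
\[
J_i(\mu;\bpi):=\E\Big[\sum_{t=0}^\infty\beta^t\,c(x_i(t),a_i(t),\e_t)\Big].
\]

\begin{definition}
A joint policy $\bpi$ is a \emph{$\delta$-Nash equilibrium} if
$J_i(\mu;\bpi)\leq J_i(\mu;\pi,\bpi_{-i})+\delta$ for every agent $i$ and every
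policy $\pi$, where $\bpi_{-i}$ denotes the policies of the other agents.
\end{definition}

\subsection{Stationary Infinite Population Limit}

In the limit, the mean-field term is frozen at some $\mu^*\in\cP(\sX)$, and a
single agent faces the MDP with cost $c(\cdot,\cdot,\mu^*)$ and transition
probability $p(\,\cdot\,|\cdot,\cdot,\mu^*)$. For continuous
$u:\sX\to\mathbb{R}$, put
\[
F^u(x,a,\nu):=c(x,a,\nu)+\beta\int_\sX u(y)\,p(dy|x,a,\nu),\qquad
Tu(x):=\min_{a\in\sA}F^u(x,a,\mu^*).
\]
Under assumptions (a)--(c) below, $T$ is a $\beta$-contraction on the continuous
functions with the uniform norm. Its fixed point $V$ is the value function of
the MDP, and a stationary policy is optimal from every initial state exactly
when it is concentrated on the minimizers in $V=TV$ at every state
\cite{HeLa96}. We write $Q:=F^V$.

\begin{definition}
A pair $(\mu^*,\pi^*)$, with $\pi^*:\sX\to\cP(\sA)$, is a \emph{stationary
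mean-field equilibrium} (MFE) if $\pi^*$ is optimal in this sense and
$\mu^*=\int p(\,\cdot\,|x,a,\mu^*)\,\pi^*(da|x)\,\mu^*(dx)$.
\end{definition}

Optimality for the initial law $\mu^*$ alone may leave the policy undetermined
on a $\mu^*$-null set. The theorem of \cite{Sal23} concerns the version that
minimizes at every state, as fixed in Lemma~3.1 there, and so does ours. As in
\cite{Sal23}, an MFE $(\mu^*,\pi^*)$ is given from now on.

\subsubsection{Assumptions}

\begin{itemize}
\item[(a)] $\sX$ is a compact metric space, and $\sA$ is a compact convex set in
a Euclidean space.
\item[(b)] $|\bar c(x,a,z)-\bar c(x',a',z')|\leq
\sL_1d_\sX(x,x')+\sL_2\|a-a'\|+\sL_3d_\sX(z,z')$.
\item[(c)] $W_1(\bar p(\,\cdot\,|x,a,z),\bar p(\,\cdot\,|x',a',z'))\leq
\sK_1d_\sX(x,x')+\sK_2\|a-a'\|+\sK_3d_\sX(z,z')$, where $\beta\sK_1<1$. Put
$\sR_1:=\sL_1/(1-\beta\sK_1)$.
\item[(d)] There are $\rho>0$ and $\sL_F\geq0$ such that, for every non-negative
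$\sR_1$-Lipschitz $u$, the function $F(x,a):=F^u(x,a,\mu^*)$ is differentiable
in $a$ and satisfies
\begin{gather*}
F(x,a')-F(x,a)\geq\nabla_aF(x,a)\cdot(a'-a)+\tfrac\rho2\|a'-a\|^2,\\
\|\nabla_aF(x,a)-\nabla_aF(x',a)\|\leq\sL_F\,d_\sX(x,x').
\end{gather*}
\item[(e)] With $\sL^*:=2\sL_F/\rho$ and $\kappa_1:=\sK_1+\sK_2\sL^*+\sK_3$, we
have $\theta:=\beta\kappa_1<1$.
\end{itemize}

These follow from assumptions (a)--(e) of \cite{Sal23}, with the same constants.
Indeed, our (d) is the case $J(y,\mu,x)=u(y)$, $\mu=\mu^*$ of (d) there. Our (e)
is the first inequality of (e) there, which also gives $\beta\sK_1<1$.

\subsection{Lipschitz Continuity in the Infinite Population Limit}

\begin{lemma}\label{lipschitz}
Under (a)--(d), $V$ is $\sR_1$-Lipschitz, and $\pi^*$ is deterministic and
$\sL^*$-Lipschitz. Moreover, let $\sC:=\sL_3+\beta\sK_3\sR_1$ and $\Phi:=\Phi_q$,
where $q(\,\cdot\,|x,z):=\bar p(\,\cdot\,|x,\pi^*(x),z)$. Then, for all
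$x,a,\nu$,
\begin{align}
|Q(x,a,\nu)-Q(x,a,\mu^*)|&\leq\sC\,W_1(\nu,\mu^*),\label{Qlip}\\
W_1(\Phi(\nu),\mu^*)&\leq\kappa_1W_1(\nu,\mu^*).\label{Philip}
\end{align}
\end{lemma}

\begin{proof}
Since $\sL_1+\beta\sK_1\sR_1=\sR_1$, assumptions (b) and (c) show that $T$
preserves the closed set of non-negative $\sR_1$-Lipschitz functions. So $V$
lies in this set, and (d) applies to $F:=Q(\cdot,\cdot,\mu^*)$. In particular,
$F(x,\cdot)$ has a unique minimizer $\pi^*(x)$.

Let $a:=\pi^*(x)$ and $a':=\pi^*(x')$. Minimality gives $F(x',a')\leq F(x',a)$
and $\nabla_aF(x,a)\cdot(a'-a)\geq0$. By (d),
\[
\tfrac\rho2\|a'-a\|^2
\leq\big(\nabla_aF(x,a)-\nabla_aF(x',a)\big)\cdot(a'-a)
\leq\sL_F\,d_\sX(x,x')\,\|a'-a\|,
\]
so $\pi^*$ is $\sL^*$-Lipschitz.

Next, $Q(x,a,\nu)$ is the $\nu$-integral of the $\sC$-Lipschitz function
$z\mapsto Q(x,a,\delta_z)$, which gives \eqref{Qlip}. Finally, if $f$ is
$1$-Lipschitz, then $h(x,z):=\int f(y)\,q(dy|x,z)$ is
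$(\sK_1+\sK_2\sL^*)$-Lipschitz in $x$ and $\sK_3$-Lipschitz in $z$. Since
$\Phi(\mu^*)=\mu^*$,
\[
\langle\Phi(\nu)-\mu^*,f\rangle
=\langle(\nu-\mu^*)\otimes\nu,h\rangle+\langle\mu^*\otimes(\nu-\mu^*),h\rangle
\leq\kappa_1W_1(\nu,\mu^*).\qedhere
\]
\end{proof}

\section{Approximate Equilibrium in $N$-agent Linear MFGs}

In this section (a)--(e) hold and the initial states are independent with law
$\mu^*$. As in \cite{Sal23}, $\alpha(N)$ is any upper bound for
$\E\,W_1(\e_0,\mu^*)$. Agent~1 uses an arbitrary policy $\pi$, possibly $\pi^*$
itself, and all other agents use $\pi^*$.

Let $\cH_t$ be the $\sigma$-field generated by the states and actions up to time
$t$, with $\cH_{-1}$ trivial. Given $\cH_{t-1}$, the states
$x_1(t),\dots,x_N(t)$ are independent, with laws
\[
m_0^i:=\mu^*,\qquad
m_t^i:=p(\,\cdot\,|x_i(t-1),a_i(t-1),\e_{t-1})\quad(t\geq1).
\]
For $t\geq1$ and every $\nu\in\cP(\sX)$, we have
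\begin{equation}\label{replace}
W_1\Big(\frac1N\nu+\frac1N\sum_{i=2}^Nm_t^i,\ \mu^*\Big)
\leq\kappa_1W_1(\e_{t-1},\mu^*)+\frac DN .
\end{equation}
Indeed, for $\nu=p(\,\cdot\,|x_1(t-1),\pi^*(x_1(t-1)),\e_{t-1})$ the first
measure is $\Phi(\e_{t-1})$, to which \eqref{Philip} applies. Changing $\nu$
moves this measure by at most $D/N$.

We first bound the discounted distance of the mean-field term from $\mu^*$. Put
\[
s_t:=\E\,W_1(\e_t,\mu^*),\qquad S(\pi):=\sum_{t=0}^\infty\beta^ts_t .
\]

\begin{lemma}\label{population}
For every policy $\pi$ of agent~1,
\[
(1-\theta^2)\,S(\pi)\leq B:=
\alpha(N)+\frac{\beta}{1-\beta}\Big(\eta+\frac{\theta D}{N}\Big).
\]
\end{lemma}

\begin{proof}
Let $m_t:=\frac1N\sum_{i=1}^Nm_t^i$. Apply Lemma~\ref{sampling}, conditionally on
$\cH_{t-1}$, to $\bx(t)$, $\sigma_t$ and $\by=\bx(t+1)$. Together with
\eqref{Philip}, this gives
\[
s_{t+1}\leq\E\,W_1(\e_{t+1},\Phi(m_t))+\E\,W_1(\Phi(m_t),\mu^*)
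\leq\eta+\kappa_1\E\,W_1(m_t,\mu^*).
\]
Using $m_0=\mu^*$, and \eqref{replace} with $\nu=m_t^1$, we obtain
\[
s_0\leq\alpha(N),\qquad s_1\leq\eta,\qquad
s_{t+1}\leq\eta+\kappa_1^2s_{t-1}+\kappa_1D/N\quad(t\geq1).
\]
The discounted sum of these inequalities is $S(\pi)\leq B+\theta^2S(\pi)$, and
$S(\pi)$ is finite because $s_t\leq D$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $(\mu^*,\pi^*)$ be an MFE and suppose that (a)--(e) hold. For every $N\geq2$
and $\eps>0$, the joint policy $\bpi^*:=(\pi^*,\dots,\pi^*)$ is a
$\Theta(N,\eps)$-Nash equilibrium of the $N$-agent game with initial law
$(\mu^*)^{\otimes N}$, where
\[
\Theta(N,\eps):=\frac{\sC}{1-\beta\kappa_1}
\left\{2\alpha(N)+\frac{\beta}{1-\beta}
\left(4\eps+2\kappa_2\sqrt{\frac2N}+\frac DN\right)\right\}.
\]
\end{theorem}

\begin{proof}
By symmetry, we need only consider agent~1. Whatever its policy $\pi$,
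\[
\E\,Q(x_1(t),a_1(t),\e_t)=\E\,c(x_1(t),a_1(t),\e_t)+\beta\,\E\,V(x_1(t+1)).
\]
Subtract $\E\,V(x_1(t))$, multiply by $\beta^t$ and sum over $t$. Since $V$ is
bounded, the terms in $V$ on the right telescope, and we get
\begin{equation}\label{identity}
J_1(\mu^*;\pi,\bpi^*_{-1})-\langle\mu^*,V\rangle
=\sum_{t=0}^\infty\beta^t\,\E\big[Q(x_1(t),a_1(t),\e_t)-V(x_1(t))\big].
\end{equation}

\emph{Step 1: a lower bound for every policy.}
We have $Q(x,a,\mu^*)\geq V(x)$ for all $x$ and $a$. Hence \eqref{Qlip} and
\eqref{identity} give
\begin{equation}\label{lower}
J_1(\mu^*;\pi,\bpi^*_{-1})\geq\langle\mu^*,V\rangle-\sC\,S(\pi).
\end{equation}

\emph{Step 2: an upper bound for $\pi^*$.}
Now let $\pi=\pi^*$, so that $Q(x_1(t),a_1(t),\mu^*)=V(x_1(t))$. By
\eqref{Qlip}, the expectation in \eqref{identity} is at most $\sC\alpha(N)$ for
$t=0$. For $t\geq1$, condition on $\cH_{t-1}$ and $x_1(t)$. Since $Q$ is linear
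in the measure, this replaces $\e_t$ by
$\frac1N\delta_{x_1(t)}+\frac1N\sum_{i=2}^Nm_t^i$. By \eqref{Qlip} and
\eqref{replace}, the expectation is therefore at most
$\sC(\kappa_1s_{t-1}+D/N)$. Summing over $t$,
\begin{equation}\label{upper}
J_1(\mu^*;\bpi^*)\leq\langle\mu^*,V\rangle
+\sC\Big\{\alpha(N)+\theta S(\pi^*)+\frac{\beta D}{(1-\beta)N}\Big\}.
\end{equation}

Lemma~\ref{population} gives $S(\pi)+\theta S(\pi^*)\leq B/(1-\theta)$ for every
$\pi$. Subtracting \eqref{lower} from \eqref{upper}, we conclude that
\begin{align*}
J_1(\mu^*;\bpi^*)-J_1(\mu^*;\pi,\bpi^*_{-1})
&\leq\sC\Big\{\alpha(N)+\frac{B}{1-\theta}+\frac{\beta D}{(1-\beta)N}\Big\}\\
&=\frac{\sC}{1-\theta}\Big\{(2-\theta)\alpha(N)
+\frac{\beta}{1-\beta}\Big(\eta+\frac DN\Big)\Big\}
\leq\Theta(N,\eps).\qedhere
\end{align*}
\end{proof}

It remains to compare $\Theta$ with the error terms of \cite{Sal23}, which are
\begin{align*}
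\Theta_1(N,\eps)&=\frac{A_1}{1-\beta\kappa_1}
\left\{\alpha(N)+\frac{\beta}{1-\beta}
\left(2\eps+\kappa_2\sqrt{\frac2N}\right)\right\},\\
\Theta_2(N,\eps)&=\frac{A_2}{1-\beta\kappa_1}
\left\{\alpha(N)+\frac{\beta}{1-\beta}
\left(2\eps+\kappa_2^N\sqrt{\frac2{N-1}}\right)\right\}.
\end{align*}
Here $\kappa_2^N=\kappa_2+D\sqrt{8/(N-1)}$ and
\[
A_1=\sL_1+\sL_2\sL^*+\sL_3,\qquad
A_2=\sL_2\sL_1^{*,N}+\sL_3
+\frac{\beta(\sL_1+\sL_2\sL_2^{*,N})(\sK_3+\sK_2\sL_1^{*,N})}
{1-\beta(\sK_1+\sK_2\sL_2^{*,N})}.
\]
The numbers $\sL_1^{*,N},\sL_2^{*,N}$ are the Lipschitz constants obtained in
\cite{Sal23} for the best response. We use only that they are non-negative and
that the last denominator is positive, which is assumption (g) there.

\begin{corollary}[{\cite[Theorem 4.5]{Sal23}}]\label{original}
Under assumptions (a)--(g) of \cite{Sal23}, for every $\eps>0$ and every
$i=1,\dots,N$,
\[
J_i(\mu^*;\bpi^*)\leq\inf_{\pi\in\Pi}J_i(\mu^*;\pi,\bpi^*_{-i})
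+\Theta_1(N,\eps)+\Theta_2(N,\eps).
\]
\end{corollary}

\begin{proof}
Recall that $\sC=\sL_3+\beta\sK_3\sL_1/(1-\beta\sK_1)$. By (e),
$\beta\sK_3<1-\beta\sK_1$, so $\sC\leq\sL_3+\sL_1\leq A_1$. Replacing
$\sL_1^{*,N}$ and $\sL_2^{*,N}$ by $0$ cannot increase $A_2$ and turns it into
$\sC$, so $\sC\leq A_2$. Finally,
\[
\kappa_2^N\sqrt{\frac2{N-1}}=\kappa_2\sqrt{\frac2{N-1}}+\frac{4D}{N-1}
\geq\kappa_2\sqrt{\frac2N}+\frac DN .
\]
Hence $\Theta\leq\Theta_1+\Theta_2$, and Theorem~\ref{main} applies.
\end{proof}

\begin{remark}
Lemma~\ref{sampling} and the conditioning in Step~2 serve only to save a factor
of two in front of $\eps$. Without them, \eqref{identity} and \eqref{Qlip} bound
the gain by $\sC(S(\pi)+S(\pi^*))$. Lemma~\ref{net}, the variance of a sum of
independent variables, and \eqref{replace} then give
\[
s_{t+1}\leq\E\,W_1(\e_{t+1},m_{t+1})+\E\,W_1(m_{t+1},\mu^*)
\leq4\eps+\frac{\kappa_2}{2\sqrt N}+\kappa_1s_t+\frac DN .
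\]
This already proves Corollary~\ref{original} with $4\eps$ in place of each
$2\eps$.

The factor has the following origin. In \cite[equation (1)]{Sal23}, $W_1$ is
computed by testing against $\cF$ alone, which would give $2\eps$ in
Lemma~\ref{net}. However, the two normalizations $g\geq0$ and $g(y_*)=0$ cannot
in general be imposed together. For $\sX=\{-1,0,1\}$ and $y_*=0$, we have
$W_1(\delta_1,\delta_{-1})=2$, while $|g(1)-g(-1)|\leq1$ for all $g\in\cF$. Our
proof does not use that identity, and establishes the theorem for $\cF$ exactly
as it is defined in \cite{Sal23}. The theorem remains true if $\cF$ is enlarged
to all $1$-Lipschitz functions vanishing at $y_*$, since the positive parts of a
net for the larger class form a net for $\cF$.
\end{remark}

\section{Conclusion}

We have proved the approximate Nash theorem for linear mean-field games under
assumptions (a)--(e), with an error no larger than the original one. The
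optimality equation of the infinite population problem bounds the gain from any
deviation by the discounted distance between the mean-field term and its
equilibrium value. A single agent shifts the conditional mean of the next
mean-field term by at most $D/N$, so this distance can be bounded uniformly over
all deviations. The constants describing the best response of the $N$-agent
game, and the assumptions made to control them, are therefore not needed.

\begin{thebibliography}{99}

\bibitem{BoMaNaOu24}
B.~Bozkurt, A.~Mahajan, A.~Nayyar and Y.~Ouyang (2024).
Model approximation in MDPs with unbounded per-step cost.
arXiv:2402.08813.

\bibitem{Del04}
P.~Del Moral (2004).
\emph{Feynman--Kac Formulae}. Springer.

\bibitem{GrMe97}
C.~Graham and S.~M\'el\'eard (1997).
Stochastic particle approximations for generalized Boltzmann models and
convergence estimates.
\emph{Ann. Probab.} \textbf{25}, 115--132.

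\bibitem{HeLa96}
O.~Hern\'andez-Lerma and J.~B.~Lasserre (1996).
\emph{Discrete-Time Markov Control Processes: Basic Optimality Criteria}.
Springer.

\bibitem{Hin05}
K.~Hinderer (2005).
Lipschitz continuity of value functions in Markovian decision processes.
\emph{Math. Methods Oper. Res.} \textbf{62}, 3--22.

\bibitem{HuMaCa06}
M.~Huang, R.~P.~Malham\'e and P.~E.~Caines (2006).
Large population stochastic dynamic games: closed-loop McKean--Vlasov systems
and the Nash certainty equivalence principle.
\emph{Commun. Inf. Syst.} \textbf{6}, 221--252.

\bibitem{KaLa02}
S.~Kakade and J.~Langford (2002).
Approximately optimal approximate reinforcement learning.
In \emph{Proc. 19th International Conference on Machine Learning}, 267--274.

\bibitem{LaLi07}
J.-M.~Lasry and P.-L.~Lions (2007).
Mean field games.
\emph{Jpn. J. Math.} \textbf{2}, 229--260.

\bibitem{Mul97}
A.~M\"uller (1997).
How does the value function of a Markov decision process depend on the
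transition probabilities?
\emph{Math. Oper. Res.} \textbf{22}, 872--885.

\bibitem{Sal23}
N.~Saldi (2023).
Linear mean-field games with discounted cost.
arXiv:2301.06074. Journal version: \emph{Math. Oper. Res.} (2025),
doi:10.1287/moor.2023.0148.

\bibitem{SaBaRa18}
N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky (2018).
Markov--Nash equilibria in mean-field games with discounted cost.
\emph{SIAM J. Control Optim.} \textbf{56}, 4256--4287.

\bibitem{SuKuMa23}
J.~Subramanian, A.~Kumar and A.~Mahajan (2023).
Mean-field games among teams.
arXiv:2310.12282.

\bibitem{Vil09}
C.~Villani (2009).
\emph{Optimal Transport: Old and New}. Springer.

\bibitem{Vuc26}
J.~Vuckovic (2026).
Propagation of chaos for nonlinear Markov chains.
arXiv:2602.07537.

\bibitem{Wan26}
Y.~Wang (2026).
Stationary robust mean-field games under model mismatches.
arXiv:2606.22579.

\bibitem{WeBeRo08}
G.~Y.~Weintraub, C.~L.~Benkard and B.~Van Roy (2008).
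Markov perfect industry dynamics with many firms.
\emph{Econometrica} \textbf{76}, 1375--1411.

\bibitem{WeBeRo10}
G.~Y.~Weintraub, C.~L.~Benkard and B.~Van Roy (2010).
Computational methods for oblivious equilibrium.
\emph{Oper. Res.}, doi:10.1287/opre.1090.0790.

\bibitem{YaGoHe24}
B.~Yardim, A.~Goldman and N.~He (2024).
When is mean-field reinforcement learning tractable and relevant?
In \emph{Proc. AAMAS 2024}. arXiv:2402.05757.

\bibitem{ZhSoYu24}
Y.~Zhou, Y.~Song and S.~Y\"uksel (2024).
Robustness to model approximation, model learning from data, and sample
complexity in Wasserstein regular MDPs.
arXiv:2410.14116.

\end{thebibliography}

\end{document}
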